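# THE NONLINEAR COMPLEMENTARITY PROBLEM IN REFLEXIVE BANACH SPACE FOR OPERATORS MONOTONE WITH RESPECT TO A COMPACT SET OF WEIGHTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The existence and uniqueness theorem of Bazaraa, Goode and Nashed is extended to locally bounded hemicontinuous operators that satisfy the monotonicity inequality only after the insertion of a linear weight, which may depend on the pair of points. The weights are automorphisms of the cone with uniformly bounded inverses, and they form a convex, strong\* compact set containing the identity. Certain noninvertible weights are also allowed when the operator is bounded and demicontinuous. As a consequence, Moré's theorem on uniform P-functions extends to bounded hemicontinuous operators in $\ell_q$, $1<q<\infty$. An example shows that it fails in $L^2(0,1)$.

**1. Introduction and statement of the main result.** Throughout, $B$ is a reflexive real Banach space, $\langle x,u\rangle$ is the pairing of $x\in B$ with $u\in B^*$, and $C\subset B$ is a closed convex cone with polar $C^*=\{u:\langle x,u\rangle\le0\text{ for all }x\in C\}$. The complementarity problem for $T:C\to B^*$ is the system

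$$x\in C,\qquad -Tx\in C^*,\qquad \langle x,Tx\rangle=0.\tag{1}$$

The operator $T$ is *bounded* if it maps bounded sets to bounded sets, and *locally bounded* if it is bounded near each point of $C$. It is *demicontinuous* if it is continuous from the norm topology to the weak topology, and *hemicontinuous* if this holds on each line segment in $C$. The letter $\alpha$ denotes a strictly increasing function on $[0,\infty)$ with $\alpha(0)=0$ and $\alpha(r)\to\infty$ as $r\to\infty$. Bazaraa, Goode and Nashed [2] proved that (1) has exactly one solution if $T$ is bounded and hemicontinuous and $\langle x-y,Tx-Ty\rangle\ge\|x-y\|\alpha(\|x-y\|)$ on $C$.

An *automorphism* of $C$ is an invertible bounded linear operator on $B$ that maps $C$ onto $C$. We call a set $\mathcal W$ of bounded linear operators on $B$ a *set of weights* for $C$ if:

(i) $\mathcal W$ is convex, contains the identity $I$, and is compact in the strong\* topology, that is, for pointwise norm convergence of the operators and their adjoints;

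(ii) for each $t\in[0,1)$, the operators $(1-t)I+tW$, $W\in\mathcal W$, are automorphisms of $C$ whose inverses are bounded uniformly in $W$.

We call $\mathcal W$ *regular* if (ii) also holds for $t=1$. Put

$$[x,u]=\max_{W\in\mathcal W}\langle Wx,u\rangle .$$

Then $[x,u]\ge\langle x,u\rangle$. Our result is that the larger quantity can replace the smaller one in the monotonicity hypothesis, under either of the following assumptions.

(H1) $\mathcal W$ is regular, and $T$ is hemicontinuous and locally bounded.

(H2) $T$ is demicontinuous and bounded.

THEOREM. *Let $\mathcal W$ be a set of weights for $C$ and let $T:C\to B^*$.*

(a) *If* (H1) *or* (H2) *holds and*

$$[x-y,Tx-Ty]\ge\|x-y\|\,\alpha(\|x-y\|)\qquad(x,y\in C),\tag{2}$$

*then* (1) *has exactly one solution.*

(b) *If* (H1) *holds,*

$$[x-y,Tx-Ty]\ge0\qquad(x,y\in C),\tag{3}$$

*and for some $p>0$*

$$[x,Tx]>0\qquad(x\in C,\ \|x\|=p),\tag{4}$$

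*then* (1) *has a solution. It is unique if* (3) *is strict for $x\ne y$.*

The choice $\mathcal W=\{I\}$ gives the theorem of [2]. For that choice more is known. Browder [4] requires only monotonicity, hemicontinuity and coercivity, without even local boundedness; see also Luna [11]. There are further results for operators that are pseudomonotone in the sense of Brezis [3] or of Karamardian [16], or quasimonotone [1]. All of these use the unweighted pairing. Weights fixed in advance occur in Konnov's relatively monotone operators on product sets [10], and a fixed function of $x-y$ occurs in the $K$-monotone operators of Petryshyn [14].

In (2) and (3) the weight may depend on the pair $x,y$ in an arbitrary way. The closest earlier result of this kind is Moré's theorem on uniform P-functions in $R^n$ [13], with its version for finite products of finite dimensional sets [6, §3.5]. For equations in complex Hilbert space, Zarantonello's condition on the numerical range [17] amounts to a scalar weight depending on the pair. In our theorem the weights need not commute or span a finite dimensional space, and $C$ need not be a product of cones. Examples are given in §3. For a cone that admits only scalar weights, the theorem adds nothing to the known results.

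The proof adapts Minty's linearization [12], Kato's passage from hemicontinuity to demicontinuity [9], and Browder's use of partitions of unity [5]. The main new step is Lemma 4, in which convex combinations are replaced by means with operator coefficients. This avoids the need for finite dimensional subspaces invariant under the weights, which may not exist.

**2. Proof of the Theorem.** Let $K_p=\{x\in C:\|x\|\le p\}$. For $x\in C$ let

$$N(x)=\{u\in B^*:\langle z-x,u\rangle\le0\text{ for all }z\in C\}=\{u\in C^*:\langle x,u\rangle=0\}.$$

Thus $x$ solves (1) if and only if $-Tx\in N(x)$.

By the uniform boundedness principle, $L=\sup_{W\in\mathcal W}\|W\|$ is finite. The bracket $[x,u]$ is sublinear in each variable, $[-x,-u]=[x,u]$, and $|[x,u]|\le L\|x\|\|u\|$. The sets $\{Wx:W\in\mathcal W\}$ and $\{W^*u:W\in\mathcal W\}$ are norm compact, and a bounded weakly convergent net converges uniformly on norm compact sets. Hence *the bracket is jointly continuous on bounded sets when either variable has the weak topology and the other has the norm topology.*

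LEMMA 1. *If $W\in\mathcal W$ and $x\in C$, then $Wx\in C$ and $N(x)\subset N(Wx)$. If $\mathcal W$ is regular, then $N(x)=N(Wx)$.*

PROOF. Letting $t\to1$ in (ii) gives $Wx\in C$. For small $t>0$, the cone also contains

$$((1-t)I+tW)^{-1}x=x-t(Wx-x)+O(t^2).$$

Pairing with $u\in N(x)$ and letting $t\to0$ gives $\langle Wx,u\rangle\ge0$. Since $u\in C^*$, equality holds, so $u\in N(Wx)$.

If $\mathcal W$ is regular, then $(1-t)I+tW^{-1}=W^{-1}(tI+(1-t)W)$ is an automorphism for $0\le t\le1$. The same argument, applied to $W^{-1}$ and the point $Wx$, gives the reverse inclusion. ∎

We shall use the following case of Fan's minimax theorem [7]. If $f$ is a real function on the product of a compact convex set $X$ and a convex set $Y$, affine in each variable and continuous in the first, then $\max_X\inf_Yf=\inf_Y\max_Xf$.

LEMMA 2. *Let $\mathcal W$ be regular and $T$ hemicontinuous. If $x\in C$, $u\in B^*$ and $[y-x,Ty-u]\ge0$ for all $y\in C$, then $u-Tx\in N(x)$.*

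PROOF. For $z\in C$ take $y=x+t(z-x)$, divide by $t$, and let $t\downarrow0$. Since $T$ is weakly continuous, hence bounded, on the segment, we obtain $[z-x,Tx-u]\ge0$. By the minimax theorem there is a single $W\in\mathcal W$ such that

$$\langle Wz-Wx,Tx-u\rangle\ge0\qquad\text{for all }z\in C.$$

As $WC=C$, this says that $u-Tx\in N(Wx)$. Now apply Lemma 1. ∎

Next consider the following closedness property, for sequences in $C$:

$$x_k\to x\text{ in norm and }Tx_k\to u\text{ weakly}\quad\Longrightarrow\quad u-Tx\in N(x).\tag{5}$$

It is trivial for demicontinuous $T$. It also follows from (H1) and (3): passing to the limit in $[y-x_k,Ty-Tx_k]\ge0$ gives the hypothesis of Lemma 2.

LEMMA 3. *If $T$ is locally bounded and satisfies* (5), *then for $W\in\mathcal W$ and $y\in C$ the function $x\mapsto\langle W(x-y),Tx\rangle$ is lower semicontinuous on $C$ in the norm topology.*

PROOF. Let $x_k\to x$. Pass to a subsequence along which the values tend to their lower limit and $Tx_k$ converges weakly to some $u$. The lower limit is then $\langle W(x-y),u\rangle$. By (5) and Lemma 1, $u-Tx\in N(Wx)$ and $Wy\in C$. Therefore $\langle Wx-Wy,u-Tx\rangle\ge0$, as required. ∎

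LEMMA 4. *Let $\mathcal W$ be regular, and let $T$ be locally bounded and satisfy* (4) *and* (5). *For every finite set $Y\subset C$ there is an $x\in K_p$ such that $[x-y,Tx]\le0$ for all $y\in Y$.*

PROOF. We may assume that $0\in Y$. Let $M$ be the set of all means

$$\Big(\sum_{y\in Y}\lambda_yW_y\Big)^{-1}\sum_{y\in Y}\lambda_yW_y\,y,\qquad \lambda_y\ge0,\quad\sum_{y\in Y}\lambda_y=1,\quad W_y\in\mathcal W.$$

The operator being inverted belongs to $\mathcal W$, so the means are defined and lie in $C$. The identity

$$A^{-1}z-A_0^{-1}z_0=A^{-1}(z-AA_0^{-1}z_0)$$

and the uniform bound on the inverses show that $(A,z)\mapsto A^{-1}z$ is continuous from $\mathcal W\times B$ to $B$. Thus $M$ is a continuous image of the product of a simplex with $\mathcal W^Y$, and so it is norm compact. Let $r$ be the radial retraction of $C$ onto $K_p$. The closed convex hull $Z$ of $r(M)$ is a norm compact subset of $K_p$.

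Suppose that no point of $Z$ has the required property. For $W\in\mathcal W$ and $y\in Y\setminus\{0\}$ put

$$O(W,0)=\{x\in Z:\langle Wx,Tx\rangle>0\},$$
$$O(W,y)=\{x\in Z:\|x\|<p,\ \langle W(x-y),Tx\rangle>0\}.$$

These sets are open in $Z$ by Lemma 3. They cover the points of norm less than $p$ by our supposition, and the points of norm $p$ by (4). Choose a finite subcover $O(W_j,y_j)$ and a continuous partition of unity $\psi_j$ subordinate to it. Define

$$m(x)=\Big(\sum_j\psi_j(x)W_j\Big)^{-1}\sum_j\psi_j(x)W_jy_j\qquad(x\in Z).$$

The map $m$ is continuous. Its values lie in $M$, because terms with the same $y_j$ can be combined by the convexity of $\mathcal W$. By Schauder's theorem there is an $x\in Z$ with $x=r(m(x))$.

If $\|x\|=p$, then $y_j=0$ whenever $\psi_j(x)>0$. This gives $m(x)=0$ and $x=0$, which is absurd. Hence $\|x\|<p$, and therefore $x=m(x)$. Equivalently,

$$\sum_j\psi_j(x)W_j(x-y_j)=0.$$

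But $\langle W_j(x-y_j),Tx\rangle>0$ whenever $\psi_j(x)>0$, a contradiction. ∎

PROOF OF THE THEOREM. We begin with uniqueness. If $x_1,x_2$ solve (1) and $W\in\mathcal W$, Lemma 1 gives

$$\langle W(x_1-x_2),Tx_1-Tx_2\rangle=-\langle Wx_1,Tx_2\rangle-\langle Wx_2,Tx_1\rangle\le0.$$

So $[x_1-x_2,Tx_1-Tx_2]\le0$, which proves both uniqueness statements.

For existence we use the inequality

$$[x-y,Tx-Ty]\le[x-y,Tx]+[y-x,Ty].\tag{6}$$

Assume the hypotheses of (b), so that (5) holds. The sets

$$\{x\in K_p:[y-x,Ty]\ge0\},\qquad y\in C,$$

are weakly closed. By Lemma 4, (3) and (6), any finitely many of them have a common point. Since $K_p$ is weakly compact, some $x_0$ lies in all of them. Lemma 2 with $u=0$ shows that $x_0$ solves (1). This proves (b).

Now assume (2), and choose $p$ with $\alpha(p)>L\|T0\|$. For $x\in C$ with $\|x\|=p$,

$$[x,Tx]\ge[x,Tx-T0]-[x,-T0]\ge p\,(\alpha(p)-L\|T0\|)>0.\tag{7}$$

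Under (H1), part (a) therefore follows from (b).

It remains to treat (H2). We shall use only that *$T$ is bounded and satisfies* (5). For $0<t<1$, the set $(1-t)I+t\mathcal W$ is a regular set of weights. Its bracket is $(1-t)\langle x,u\rangle+t[x,u]$, which differs from $[x,u]$ by at most $(1-t)(1+L)\|x\|\|u\|$. Since $T$ is bounded on $K_p$, (7) shows that this bracket satisfies (4) when $t$ is close to $1$. Given a finite set $Y\subset C$ and $\eta>0$, Lemma 4 with $t$ sufficiently close to $1$ thus yields $x\in K_p$ such that $[x-y,Tx]\le\eta$ for all $y\in Y$.

These points form a net indexed by the pairs $(Y,\eta)$. A subnet $x_\nu$ converges weakly to some $x_0\in K_p$, and

$$\limsup_\nu\,[x_\nu-y,Tx_\nu]\le0\qquad\text{for every }y\in C.\tag{8}$$

By (2) and (6),

$$\|x_\nu-x_0\|\,\alpha(\|x_\nu-x_0\|)\le[x_\nu-x_0,Tx_\nu]+[x_0-x_\nu,Tx_0].$$

The last term tends to $0$, so (8) shows that $x_\nu\to x_0$ in norm. Since $I\in\mathcal W$, Lemma 3 and (8) give $\langle x_0-y,Tx_0\rangle\le0$ for every $y\in C$. Hence $-Tx_0\in N(x_0)$. ∎

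**3. Remarks.**

REMARK 1. Moré [13] proved that (1) has a unique solution for $C=R^n_+$ if $T$ is continuous and

$$\max_i\,(x_i-y_i)(Tx-Ty)_i\ge k\|x-y\|^2$$

for some $k>0$. Let $C$ be the nonnegative cone of $R^n$ or of $\ell_q$, $1<q<\infty$. The diagonal operators with entries in $[0,1]$ form a set of weights, compactness following from Tychonoff's theorem and dominated convergence. Condition (2) becomes

$$\sum_i\big((x_i-y_i)(Tx-Ty)_i\big)^+\ge\|x-y\|\,\alpha(\|x-y\|).\tag{9}$$

This is the hypothesis of [2] with all negative terms discarded, and it is implied by Moré's condition.

*If $T$ is bounded and hemicontinuous on this cone and satisfies* (9), *then* (1) *has exactly one solution.* By the proof above, it suffices to check (5). For $x,u$ as in (5), passage to the limit in (9) gives $[y-x,Ty-u]>0$ for $y\ne x$. Taking $y=x+te_i\in C$ with $t\neq0$, where $e_i$ is the $i$th unit vector, we get $t(Ty-u)_i>0$. Letting $t\to0$ gives $(Tx-u)_i\ge0$, with equality if $x_i>0$. Hence $u-Tx\in N(x)$.

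Condition (9) cannot be reduced to one fixed weight or to finitely many blocks. Divide the coordinates of $\ell_2$ into triples, and on each triple put $(Tx)_j=x_j+3x_{j+1}$, with $j$ taken modulo $3$. If all three products $x_j(Tx)_j$ were nonpositive on a nonzero triple, the signs would alternate around a cycle of length three. By compactness and homogeneity in $R^3$, (9) therefore holds with $\alpha(r)=kr$ for some $k>0$.

On the other hand, the triples $a_j=\cos(2\pi j/3)$ and $b_j=\sin(2\pi j/3)$ satisfy

$$a_j(Ta)_j+b_j(Tb)_j=-\tfrac12\qquad\text{for each }j.$$

So $\langle Wx,Tx\rangle$ takes negative values for every nonzero nonnegative diagonal $W$. Moreover, if the coordinates are grouped into finitely many blocks, two triples are distributed among the blocks in the same way. Placing $a$ on one and $b$ on the other gives a vector $x$ for which every block meeting its support contributes a negative amount to $\langle x,Tx\rangle$.

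REMARK 2. Here are three further settings, again with $1<q<\infty$.

(a) For the nonnegative cone of $L^q(0,1)$, take the multiplications by functions with values in $[0,1]$ and total variation at most $2$. They form a set of weights, by Helly's selection theorem and dominated convergence. Thus (1) has a unique solution if $T$ is bounded and demicontinuous and each pair $x,y\in C$ admits an *interval* $J$ with

$$\int_J(x-y)(Tx-Ty)\ge\|x-y\|\,\alpha(\|x-y\|).$$

(b) Let $\Omega\subset R^n$ be a bounded domain and let $C$ be the nonnegative cone of the Sobolev space $W_0^{1,q}(\Omega)$. Any compact convex set of strictly positive functions in $C^1(\overline\Omega)$ that contains $1$ acts by multiplication as a regular set of weights. No projections are involved.

(c) Let a Hilbert space $H$ carry finitely many equivalent Hilbert norms $\|x\|_j=\langle W_jx,x\rangle^{1/2}$, with $W_j$ self-adjoint. *Suppose that $F:H\to H$ has bounded range and that each pair $x,y$ satisfies $\|Fx-Fy\|_j\le\|x-y\|_j$ for at least one $j$. Then $F$ has a fixed point.* Indeed, the convex hull of $I$ and the $W_j$ is a regular set of weights for $C=H$. The operator $T=I-F$ is Lipschitz, satisfies (3) by the Cauchy–Schwarz inequality, and satisfies (4) for large $p$.

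REMARK 3. One might hope to allow arbitrary measurable sets $J$ in Remark 2(a), which would give the exact analogue of (9). The multiplications by all measurable functions with values in $[0,1]$ satisfy (i) and (ii), except that they are compact only in the weak operator topology. The next result shows that part (a) of the Theorem, under (H2), then fails. As in Kakutani's fixed point free map [8], the idea is to push each point in directions that it does not yet occupy.

PROPOSITION. *There is a bounded, norm continuous operator $T$ on $H=L^2(0,1)$ such that, for some $\alpha$,*

$$D(x,y):=\int\big((x-y)(Tx-Ty)\big)^+\ge\|x-y\|\,\alpha(\|x-y\|)\qquad(x,y\in H),$$

*but* (1) *has no solution for the nonnegative cone.*

PROOF. *Construction.* Replace $(0,1)$ by an isomorphic probability space generated by independent standard normal variables $g_{kj}$, $k,j\ge1$. Let $H_k$ be the closed span of $\{g_{kj}:j\ge1\}$. Let $E_k$ be conditional expectation given the $g_{lj}$ with $l<k$. For each $x$, the numbers $\|x-E_kx\|$ decrease to $0$. The kernel $e^{-\|x-y\|^2}$ is positive definite [15] and $H$ is separable, so there are continuous maps $\Phi_k:H\to H_k$ with

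$$\langle\Phi_kx,\Phi_ky\rangle=e^{-\|x-y\|^2}.$$

Let $\xi$ be a standard normal variable. For $n\ge1$ choose $M_n>0$ with $\|2\xi\,1_{\{|2\xi|>M_n\}}\|\le1/(8n)$. Define positive constants by

$$s_n^2=2^{-n}(1-e^{-2/n^2}),\qquad \pi_n=P(s_n\xi\ge M_n),\qquad c_n=\frac{\pi_n}{16n^2},$$

$$b^2=\tfrac34P(\xi\le-5\sqrt2),\qquad \eta_n=\min(c_n/40,\,b).$$

Split the positive integers into infinite sets $S_1,S_2,\dots$. For each $n$, the open sets $\{x:\|x-E_kx\|<\eta_n\}$, $k\in S_n$, cover $H$. Take a locally finite continuous partition of unity $\{\theta_k^2:k\in S_n\}$ subordinate to them, with $\theta_k\ge0$. Put

$$Vx=\sum_{n\ge1}2^{-n/2}\sum_{k\in S_n}\theta_k(x)\Phi_kx,\qquad T=I+V.$$

Then $V$ is continuous, and $\|Vx\|=1$ because the terms are orthogonal. Write $k_n(x)$ for the least $k\in S_n$ with $\theta_k(x)\ne0$.

*The inequality.* Let $u=x-y$ and $G=Vx-Vy$. If $\|u\|\ge4$, then $D(x,y)\ge\langle u,u+G\rangle\ge\|u\|^2/2$.

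Suppose that $1/n\le\|u\|\le4$. By symmetry we may assume that $m:=k_n(x)\ge k_n(y)$. Then $h=E_mu$ satisfies $\|u-h\|\le2\eta_n$, so $\|h\|\ge1/(2n)$. Put $G_0=E_mG$ and $G_1=G-G_0$. Both are centered normal variables of variance at most $4$, and $G_1$ is independent of $(h,G_0)$. The squared distance from $\Phi_kx$ to the line spanned by $\Phi_ky$ is $1-e^{-2\|u\|^2}$. Hence

$$\|G_1\|^2\ge2^{-n}\sum_{k\in S_n,\ k\ge m}\theta_k(x)^2\,(1-e^{-2\|u\|^2})\ge s_n^2.$$

Let $A=\{|G_0|>M_n\}$. If $\|h1_A\|\ge1/(4n)$, then

$$\int(h(h+G))^+\ge\int_Ah(h+G_0)\ge\|h1_A\|\Big(\|h1_A\|-\frac1{8n}\Big)\ge\frac1{32n^2}\ge c_n.$$

Otherwise $\|h1_{A^c}\|\ge1/(4n)$. On $A^c$, the conditional probability that $hG\ge0$, given $(h,G_0)$, is at least $\pi_n$. So in this case too

$$\int(h(h+G))^+\ge\pi_n\|h1_{A^c}\|^2\ge c_n.$$

Replacing $h$ by $u$ changes the integral by at most $\|u-h\|\,\|u+h+G\|\le20\eta_n$. Thus $D(x,y)\ge c_n/2$.

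It follows that $\beta(r)=\inf\{D(x,y)/\|x-y\|:\|x-y\|\ge r\}$ is positive and nondecreasing for $r>0$, and tends to infinity. We may take $\alpha(0)=0$ and $\alpha(r)=r\beta(r)/(1+r)$.

*Nonexistence.* Suppose that $x$ solves (1). From $\langle x,x+Vx\rangle=0$ we get $\|x\|\le1$. Let $m=k_1(x)$, $f=E_mTx$ and $v=Vx-E_mVx$. Then $\|f\|\le2$, so $P(f\le4)\ge3/4$. The variable $v$ is centered normal, has variance at least $1/2$, and is independent of $f$. Since $f+v\le-1$ on the event $\{f\le4,\ v\le-5\}$, we have $\|(f+v)^-\|\ge b$.

On the other hand, $f+v=Tx-(x-E_mx)$ and $Tx\ge0$. Therefore

$$\|(f+v)^-\|\le\|x-E_mx\|<\eta_1\le b,$$

a contradiction. ∎
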